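# A Sign Argument for Peri-Null Bayes Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ly and Wagenmakers showed that the Bayes factor for an alternative against a peri-null hypothesis converges to the ratio of the two prior densities at the true parameter. We prove this theorem with a single inequality. The Bayes factor exceeds a given threshold exactly when a certain integral is positive, and for large samples that integral takes the sign of its integrand at the true parameter. The proof uses no Laplace approximation, estimator, or posterior distribution. It gives almost sure convergence and requires only continuity of the priors. Subtracting the priors before integrating also yields the asymptotic sampling distribution, by dominated convergence and without a higher-order expansion.

**Keywords:** Inconsistency · Marginal likelihood · Asymptotic sampling distribution

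> *Simplify, simplify.*
> Thoreau, 1854

## 1 Introduction

Suppose that two hypotheses share a likelihood $f(y^n\mid t)$ for data $y^n=(y_1,\dots,y_n)$, with $t$ in an open set $\Theta\subset\mathbb R^p$. The peri-null hypothesis $\mathcal H_{\tilde 0}$ has a prior density $\pi_0$ that is concentrated near the null value of a test-relevant parameter. The alternative $\mathcal H_1$ has a wider prior density $\pi_1$. The evidence for the alternative is measured by the Bayes factor

$$
\mathrm{BF}_n=\frac{p(y^n\mid\mathcal H_1)}{p(y^n\mid\mathcal H_{\tilde0})}
=\frac{\int_\Theta f(y^n\mid t)\,\pi_1(t)\,dt}{\int_\Theta f(y^n\mid t)\,\pi_0(t)\,dt}. \tag{1}
$$

The main theorem of Ly and Wagenmakers (2021, Theorem 1) confirms remarks by Jeffreys (1961, p. 367) and Morey and Rouder (2011). It concerns independent observations with true parameter $\theta$ from an identifiable, Laplace-regular model, and priors that have four continuous derivatives at $\theta$ and positive mass around it. It states that $\mathrm{BF}_n\to\pi_1(\theta)/\pi_0(\theta)$ in probability, which makes the test inconsistent. Their second theorem describes the fluctuations around this limit.

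Earlier proofs follow one of two routes. The first approximates each marginal likelihood by Laplace's method and then uses consistency of the maximum likelihood estimator (Ly and Wagenmakers, 2021; cf. Dawid, 2011).

The second route goes through the posterior. As Ly and Wagenmakers note, the generalized Savage–Dickey ratio of Verdinelli and Wasserman (1995) can be used for this. The shortest version known to us comes from work on the merging of posteriors (Ghosh and Ramamoorthi, 2003, Section 1.3; see also Petrone, Rousseau and Scricciolo, 2014), and it already gives almost sure convergence for continuous positive priors. One proves that both posteriors are consistent, factors (1) into a ratio of local integrals and a ratio of posterior probabilities, and bounds the local ratio on shrinking neighborhoods.

Below we take the two elementary likelihood bounds with which a proof of posterior consistency begins, in the manner of Schwartz (1965), and apply them once to a *difference* of priors. The resulting inequality already gives the theorem, so the remaining steps of the second route disappear. We then obtain the sampling distribution from a similar difference, work out the $t$-test, and discuss the conditions.

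## 2 The Difference of Priors

For every real number $a$, Eq. (1) gives

$$
\underbrace{p(y^n\mid\mathcal H_{\tilde0})}_{\text{positive}}\;\big(\mathrm{BF}_n-a\big)
=\int_\Theta f(y^n\mid t)\,\underbrace{\big(\pi_1(t)-a\pi_0(t)\big)}_{\text{difference of priors}}\,dt. \tag{2}
$$

In words, the sign of one integral tells us on which side of $a$ the Bayes factor lies. The size of that integral depends on the dimension, the Fisher information and the position of the likelihood's peak. None of these is needed to find its sign.

## 3 The Peri-Null Bayes Factor Converges to the Prior Ratio

Let $Y_1,Y_2,\dots$ be independent with density $f(\cdot\mid\theta)$, and write

$$
R_n(t)=\prod_{i=1}^n\frac{f(Y_i\mid t)}{f(Y_i\mid\theta)},\qquad \ell_n(t)=\log R_n(t),
$$

so that $\ell_n(\theta)=0$. All balls are open and centered at $\theta$. The symbol $D$ denotes differentiation in the parameter.

The definition of a Laplace-regular model (Kass, Tierney and Kadane, 1990) requires, among other things, a finite log-likelihood for which the following hold with probability one, with $j=6$.

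**(A)** For every ball $U$ there is a $c>0$ such that, for all large $n$, $\ell_n\le -cn$ on $\Theta\setminus U$.

**(B$_j$)** For all large $n$, the derivatives of $\ell_n/n$ of orders $1,\dots,j$ are continuous and bounded in norm by a constant $M>0$ on a fixed ball $U_0\subset\Theta$.

These are hypotheses of the original theorem. We use no result about Laplace-regular models, and the first theorem needs only $j=1$.

**Theorem 1 (Limit of the Bayes factor).** *Assume* (A) *and* (B$_1$). *Let the prior densities $\pi_0$ and $\pi_1$ be continuous at $\theta$ and not both zero there. Then, almost surely,*

$$
\mathrm{BF}_n\longrightarrow r:=\frac{\pi_1(\theta)}{\pi_0(\theta)}\in[0,\infty].
$$

*Proof.* Fix a data sequence that satisfies (A) and (B$_1$). For each large $n$ these conditions bound the positive function $R_n$, so $\mathrm{BF}_n$ is well defined.

Take a real $a\ne r$. Put $g=\pi_1-a\pi_0$ if $a<r$, and $g=a\pi_0-\pi_1$ if $a>r$. Then $g(\theta)>0$, so $g>0$ on a ball $U\subset U_0$. Take $c$ from (A), and let $V\subset U$ be a ball of radius at most $c/(2M)$. By the mean value theorem, $\ell_n\ge-cn/2$ on $V$. Discarding the nonnegative contribution of $U\setminus V$ gives

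$$
\int_\Theta gR_n\;\ge\;e^{-cn/2}\int_V g\;-\;e^{-cn}\int_\Theta|g|\;>\;0 \tag{3}
$$

for all large $n$. By (2), $\mathrm{BF}_n$ eventually lies on the same side of $a$ as $r$ does. Since $a\neq r$ was arbitrary, $\mathrm{BF}_n\to r$. ∎

Theorem 1 contains the main theorem of Ly and Wagenmakers in every case in which the ratio $r$ is defined. When both priors are positive at $\theta$, the evidence for either hypothesis stays bounded and the test is inconsistent. When exactly one prior vanishes at $\theta$, the limit is $0$ or $\infty$. Thus (3) also gives the consistency of tests between non-overlapping interval hypotheses, away from their common boundary.

The sampling distribution involves the Fisher information $I=I(\theta)$. Like Ly and Wagenmakers, we now take the model to be regular in the usual sense: $I$ is positive definite and equals both the covariance of the mean-zero score and the expected negative Hessian of the log density. The central limit theorem and the strong law then give

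**(C)** $\Delta_n:=n^{-1/2}D\ell_n(\theta)\rightsquigarrow\mathcal N(0,I)$, and $-D^2\ell_n(\theta)/n\to I$ almost surely.

Here $\rightsquigarrow$ denotes convergence in distribution. Ly and Wagenmakers use the first statement in the form $\sqrt n(\hat\theta-\theta)\rightsquigarrow\mathcal N(0,I^{-1})$, with $\hat\theta$ the maximum likelihood estimator. The two forms are equivalent, because the likelihood equation gives $\Delta_n=(I+o_P(1))\sqrt n(\hat\theta-\theta)$.

The next proof rescales the parameter and applies dominated convergence, as in classical proofs of posterior normality (e.g., Bickel and Yahav, 1969). Subtracting the priors first produces an integrand that vanishes at $\theta$, much like the non-local priors of Johnson and Rossell (2010). Only the leading term of its integral is then needed.

**Theorem 2 (Sampling distribution of the Bayes factor).** *Assume* (A), (B$_3$) *and* (C). *Let $\pi_0$ and $\pi_1$ be continuous and positive at $\theta$. Suppose that $v=\log(\pi_1/\pi_0)$ satisfies*

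$$
v(\theta+u)=v(\theta)+P(u)+o(|u|^k)\qquad(u\to0)
$$

*for a homogeneous polynomial $P$ of degree $k\ge1$. Let $Z$ be standard normal in $\mathbb R^p$, and define the polynomial $\bar P(x)=\mathbb E\,P(x+I^{-1/2}Z)$. Then*

$$
n^{k/2}\big(\log\mathrm{BF}_n-v(\theta)\big)\rightsquigarrow\bar P(I^{-1/2}Z). \tag{4}
$$

*In particular, if $v$ is differentiable at $\theta$ with gradient $\dot v$, then*

$$
\sqrt n\big(\log\mathrm{BF}_n-v(\theta)\big)\rightsquigarrow\mathcal N(0,\dot v^TI^{-1}\dot v). \tag{5}
$$

*If $\dot v=0$ and $v$ is twice differentiable at $\theta$ with Hessian $\ddot v$, then*

$$
n\big(\log\mathrm{BF}_n-v(\theta)\big)\rightsquigarrow\tfrac12Z^TI^{-1/2}\ddot vI^{-1/2}Z+\tfrac12\operatorname{tr}(I^{-1}\ddot v). \tag{6}
$$

*Proof.* Put $g_0=\pi_0/\pi_0(\theta)$ and $g_1=\pi_1/\pi_1(\theta)-g_0$, so that

$$
\frac{\mathrm{BF}_n}{r}-1=\frac{\int g_1R_n}{\int g_0R_n}. \tag{7}
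$$

Near $\theta$ we have $g_1=g_0\,(e^{v-v(\theta)}-1)$. Hence each of $g_0,g_1$ is an integrable function $g$ with $g(\theta+u)=G(u)+o(|u|^d)$, where $(G,d)=(1,0)$ and $(P,k)$ respectively. We claim that in both cases

$$
n^{(p+d)/2}\int_\Theta gR_n=\int_{\mathbb R^p}G(h)\,e^{h^T\Delta_n-h^TIh/2}\,dh+o_P(1). \tag{8}
$$

Define $q_n$ by $\ell_n(\theta+h/\sqrt n)=h^T\Delta_n-q_n(h)$. Almost surely, for large $n$ and $\theta+h/\sqrt n\in U_0$, Taylor's theorem gives

$$
\big|q_n(h)-\tfrac12h^TIh\big|\le|h|^2\Big(\big\|I+D^2\ell_n(\theta)/n\big\|+M|h|/\sqrt n\Big).
$$

Thus $q_n(h)\to h^TIh/2$ for every $h$. Moreover, there are constants $\varepsilon,\lambda,L>0$ such that, for large $n$ and $|h|<\varepsilon\sqrt n$,

$$
q_n(h)\ge\lambda|h|^2,\qquad n^{d/2}\,|g(\theta+h/\sqrt n)|\le L|h|^d.
$$

By (A), the region $|t-\theta|\ge\varepsilon$ contributes at most $n^{(p+d)/2}e^{-cn}\int|g|\to0$ in absolute value to the left side of (8). In the remaining region substitute $t=\theta+h/\sqrt n$. On the event $|\Delta_n|\le K$, the result differs from the integral on the right of (8) by at most

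$$
\int_{\mathbb R^p}e^{K|h|}\,\Big|\mathbf 1_{\{|h|<\varepsilon\sqrt n\}}\,n^{d/2}g(\theta+h/\sqrt n)\,e^{-q_n(h)}-G(h)\,e^{-h^TIh/2}\Big|\,dh.
$$

The integrand tends to zero pointwise and is at most $2L|h|^de^{K|h|-\lambda|h|^2}$. For every $K$, this integral therefore tends to zero almost surely. Since $\Delta_n$ is bounded in probability, (8) follows.

Completing the square shows that the integral on the right of (8) equals $\gamma_n\bar G(I^{-1}\Delta_n)$, where

$$
\gamma_n=(2\pi)^{p/2}(\det I)^{-1/2}\,e^{\Delta_n^TI^{-1}\Delta_n/2}.
$$

This factor is bounded away from zero and cancels in (7), leaving

$$
n^{k/2}\Big(\frac{\mathrm{BF}_n}{r}-1\Big)=\frac{\bar P(I^{-1}\Delta_n)+o_P(1)}{1+o_P(1)}\rightsquigarrow\bar P(I^{-1/2}Z).
$$

Since $\log(1+x)=x+O(x^2)$, we obtain (4). For $P(u)=\dot v^Tu$ we have $\bar P=P$, which gives (5). For $P(u)=\frac12u^T\ddot vu$ we have $\bar P=P+\frac12\operatorname{tr}(I^{-1}\ddot v)$, which gives (6). ∎

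Ly and Wagenmakers state their versions of (5) and (6) after subtracting a bias term $E(\theta,n)$. Appendix A shows that this subtraction leaves (5) unchanged and removes the trace from (6), so their second theorem follows as well.

## 4 Example

In the $t$-test of Ly and Wagenmakers, $Y_i\sim\mathcal N(\sigma\delta,\sigma^2)$ with $\theta=(\delta,\sigma)$, and

$$
\pi_1(\delta,\sigma)=\mathrm{Cauchy}(\delta;0,\kappa_1)\,\sigma^{-1},\qquad
\pi_0(\delta,\sigma)=\mathcal N(\delta;0,\kappa_0^2)\,\sigma^{-1}.
$$

The normal model is regular, with $[I^{-1}]_{\delta\delta}=1+\delta^2/2$. Condition (B$_3$) holds because $\ell_n/n$ is affine in the first two sample moments, with smooth coefficients. For (A), pass to the natural parameters. There $\ell_n/n$ is concave, vanishes at the true value, and converges locally uniformly to minus the Kullback–Leibler divergence. It is therefore eventually below some $-c<0$ on any given small sphere around the true value, and by concavity also outside that sphere.

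These priors are improper, but the proofs use integrability only to bound the integrals outside a ball $U$. If both marginal likelihoods are almost surely finite at some sample size $m$, then (A) applied to $Y_{m+1},Y_{m+2},\dots$ gives the equally good bound

$$
\int_{\Theta\setminus U}|g|R_n\le e^{-c(n-m)}\int_\Theta|g|R_m .
$$

Here $m=2$ suffices. The likelihood of two observations is at most $\sigma^{-2}e^{-(Y_1-Y_2)^2/(4\sigma^2)}$, which is integrable against $d\sigma/\sigma$ when $Y_1\ne Y_2$.

Theorem 1 now shows that $\log\mathrm{BF}_n$ converges almost surely to

$$
v(\delta)=\log\frac{\sqrt2\,\kappa_0}{\sqrt\pi\,\kappa_1}+\frac{\delta^2}{2\kappa_0^2}-\log\Big(1+\frac{\delta^2}{\kappa_1^2}\Big).
$$

The limiting variance in (5) is $(1+\delta^2/2)\,v'(\delta)^2$. At $\delta=0$, Eq. (6) becomes

$$
n\big(\log\mathrm{BF}_n-v(0)\big)\rightsquigarrow\Big(\frac1{2\kappa_0^2}-\frac1{\kappa_1^2}\Big)(Z^2+1),\qquad Z\sim\mathcal N(0,1).
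$$

For $\kappa_0=0.05$ and $\kappa_1=1$, we have $v(0)\approx-3.22$ and the right side is $199(Z^2+1)$. This large coefficient agrees with the slow convergence that Ly and Wagenmakers observed for narrow peri-nulls.

## 5 Towards Weaker Conditions

The proof of Theorem 1 also works under other common formulations of regularity. If the bounds in (A) and (B$_1$) hold with nonrandom constants and with probability tending to one (cf. Bilodeau, Tang and Stringer, 2022, Appendix A), then so does (3), and $\mathrm{BF}_n\to r$ in probability. If separation is stated for $\ell_n(t)-\ell_n(\hat\theta)$ outside neighborhoods of a consistent estimator $\hat\theta$, then the corresponding form of (A) follows, because $|\ell_n(\hat\theta)|\le nM|\hat\theta-\theta|$ is of smaller order than $n$.

Identifiability and smoothness, however, cannot replace (A). Let $Y_i$ be bivariate normal with identity covariance and mean on the familiar figure-eight curve $(\sin t,\sin2t)$, $-\pi<t<\pi$. This model is identifiable and analytic, and its Fisher information $\cos^2t+4\cos^22t$ is bounded away from zero and infinity. Take

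$$
\pi_0(t)=\frac{2+\cos t}{4\pi},\qquad\pi_1(t)=\frac{2-\cos t}{4\pi},\qquad\theta=0.
$$

The substitution $t\mapsto\pi-t$ (mod $2\pi$) exchanges the priors and negates the second coordinate of the mean. Negating the second coordinate of every observation therefore turns $\mathrm{BF}_n$ into $1/\mathrm{BF}_n$, while leaving the distribution of the data unchanged. Hence $\mathbb P(\mathrm{BF}_n\ge1)\ge\frac12$ for all $n$, and $\mathrm{BF}_n$ cannot converge in probability to $r=\frac13$.

## 6 Concluding Comments

The limit of a peri-null Bayes factor rests on one feature of the likelihood: it is exponentially larger very near the true parameter than outside a given neighborhood of it. Applied to a difference of priors, this feature determines a sign, and these signs determine the limit. The Gaussian shape of the likelihood enters only in the sampling distribution, and there only to leading order. The higher-order coefficients of Ly and Wagenmakers remain useful for approximations at finite $n$, but neither limit theorem requires them.

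## Appendix A: The Bias Term

To translate Theorem 2 into the form given by Ly and Wagenmakers, we need only their definition

$$
E(\theta,n)=\log\frac{1+C^{(1)}_1/n+C^{(2)}_1/n^2}{1+C^{(1)}_0/n+C^{(2)}_0/n^2}.
$$

The values of the constants $C^{(2)}_j$ play no role. The constants $C_j^{(1)}$ are defined by an expression of the form

$$
C^{(1)}_j=\frac{\operatorname{tr}\big(I^{-1}D^2\pi_j(\theta)\big)}{2\pi_j(\theta)}+b^Ts_j+b_0,\qquad s_j=D\log\pi_j(\theta),
$$

where $b$ and $b_0$ do not depend on the prior.

The definition gives $nE(\theta,n)\to C^{(1)}_1-C^{(1)}_0$. Hence $\sqrt n\,E(\theta,n)\to0$, and (5) becomes

$$
\sqrt n\big(\log\mathrm{BF}_n-v(\theta)-E(\theta,n)\big)\rightsquigarrow\mathcal N(0,\dot v^TI^{-1}\dot v).
$$

If $\dot v=0$, then $s_1=s_0$. Since $D^2\pi_j/\pi_j=D^2\log\pi_j+s_js_j^T$ at $\theta$, it follows that $C^{(1)}_1-C^{(1)}_0=\frac12\operatorname{tr}(I^{-1}\ddot v)$. Thus (6) becomes

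$$
n\big(\log\mathrm{BF}_n-v(\theta)-E(\theta,n)\big)\rightsquigarrow\tfrac12Z^TI^{-1/2}\ddot vI^{-1/2}Z.
$$

These are the two assertions of Ly and Wagenmakers (2021, Theorem 2), with one misprint corrected. The factor $\frac12$ in the last display is missing from their statement, although it appears in both their proof and their $t$-test example.
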